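# Imposing a Prescribed Stationary Flow by Heating in the 2-D Boussinesq Equations

Claude

*Autonomous unpublished manuscript*

This paper concerns the 2-D Boussinesq equations in a bounded, simply connected domain with no-slip walls. The controls are a distributed heat source and the thermal boundary data; the Dirichlet datum need not be changed if it is posed on a horizontal line. Any stationary solution, of any size, is considered. It is shown that a large time-independent change of the controls leaves its velocity unaltered and makes it the only stationary solution. This solution is exponentially stable, with a basin of attraction that grows with the controls. A time-periodic modulation of the same controls, using no feedback, makes every solution converge exponentially to the prescribed velocity.

## 1. INTRODUCTION

In this article we ask which flows of a viscous, thermally convected fluid can be imposed by heating. An optimal control problem for stationary equations selects a control together with a state. If the equations have several solutions for that control, or if the selected solution is unstable, then applying the control need not produce the flow for which it was designed.

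The stationary Boussinesq equations are

$$-\nu\Delta\mathbf u+(\mathbf u\cdot\nabla)\mathbf u+\nabla p=\alpha T\mathbf e_2+\mathbf f\qquad\text{in }\Omega,\tag{1.1}$$

$$\nabla\cdot\mathbf u=0\qquad\text{in }\Omega,\tag{1.2}$$

$$-\kappa\Delta T+\mathbf u\cdot\nabla T=Q\qquad\text{in }\Omega,\tag{1.3}$$

with

$$\mathbf u=\mathbf 0\ \text{ on }\partial\Omega,\qquad T=h\ \text{ on }\Gamma_D,\qquad \frac{\partial T}{\partial\mathbf n}=g\ \text{ on }\Gamma_N.\tag{1.4}$$

Throughout, $\Omega\subset\mathbb R^2$ is a bounded, simply connected Lipschitz domain, $\Gamma_N$ is an open subset of $\partial\Omega$, and $\Gamma_D=\partial\Omega\setminus\Gamma_N$ is either empty or of positive length. The constants $\nu,\kappa,\alpha$ are positive, and the axes are chosen so that buoyancy acts along $\mathbf e_2$.

Lee and Imanuvilov [13] minimized the vorticity, or a temperature mismatch, over all solutions of (1.1)–(1.4), with $Q$ and $g$ as controls. They obtained Lagrange multipliers for data of any size, but uniqueness of the state only for small data. Their multiplier theorem rests on the observation that a planar solenoidal field which vanishes on the wall and has no vertical component is zero. This suggests the following question.

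*Let $(\hat{\mathbf u},\hat T)$ be any solution, for instance an optimal one. Is there a heating for which $\hat{\mathbf u}$ is the only stationary velocity, and is stable?*

We show that there is. A function of height can be added to the temperature without changing the velocity. In particular, for every $N$ the pair $(\hat{\mathbf u},\hat T+Nx_2)$ solves (1.1)–(1.4) with the data

$$Q_N=Q+N\hat u_2,\qquad g_N=g+Nn_2,\qquad h_N=h+Nx_2.\tag{1.5}$$

If $\Gamma_D$ is empty, or lies in a horizontal line which we take to be $\{x_2=0\}$, then only $Q$ and $g$ are changed. Our results are the following.

1. For all large $N$, this pair is the only stationary solution with the data (1.5) (Theorem 4.4).
2. It is exponentially stable once $N$ exceeds a fixed polynomial in $\|\nabla\hat{\mathbf u}\|_{L^2}+\|\nabla\hat T\|_{L^2}$. It attracts velocity perturbations of size $c\sqrt N$ and temperature perturbations of size $cN$, for some $c>0$ independent of $N$ (Theorem 3.2).
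3. If $N$ is lowered periodically, for an arbitrarily small fraction of the time, then the velocity of every solution converges exponentially to $\hat{\mathbf u}$. The control does not depend on the initial state (Theorem 5.1).

No smallness, symmetry, or parallel structure is assumed. For smooth $\mathbf f$, every smooth solenoidal field vanishing on the wall occurs as $\hat{\mathbf u}$ for a suitable heating (Proposition 2.1). For such fields, a large constant $N$ already gives global attraction if $\kappa$ is large enough (Proposition 5.2). We do not prove this for general $\kappa$.

There are two difficulties. First, the terms containing $N$ cancel in the energy identity, so the energy method does not see the stratification. Second, the source $N\hat u_2$ is as large as the stratification itself, and the a priori estimate leaves room for other solutions with velocities of order $\sqrt N$. We overcome the first by extending the observation of [13] from frequency zero to internal waves of all frequencies. We overcome the second by separating off the part of the temperature that is carried by closed isotherms.

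Stationary solutions of the Bénard problem are not unique in general [17]. Control problems for such multistate equations were studied in [1, 13], and the stability of optimal controls under changes of the data in [2]. The stabilizing effect of stratification is classical for a fluid at rest and for parallel flows [10, 15]; see [9] for recent work near Couette flow. General steady states have been stabilized locally by feedback acting on both velocity and temperature [12, 18]. Global approximate controllability through the temperature alone is known on the torus and in a channel [16, 19], with controls that depend on the initial state. Rapidly oscillating forces on the torus can produce a globally attracting periodic flow [6], but not a prescribed stationary one. To our knowledge, uniqueness and open-loop stability have not been obtained before for arbitrary large stationary flows. Unlike the controls of [12, 16], ours are not localized.

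Several ideas are borrowed. That a large skew-symmetric term enhances dissipation when it has no eigenfunctions in the energy space is the principle of [5]. The passage from a resolvent estimate to a time-integrated one follows [4]. The rescaling to an inviscid limit is Leray's argument by contradiction, as developed in [11]. The balance inside closed isotherms is of Prandtl–Batchelor type [3], and we use monotone functions in the sense of Lebesgue and Manfredi [14].

The paper is organized as follows. Section 2 contains the weak formulation, a description of the attainable flows, and the energy identities. Stability is proved in Section 3 and uniqueness in Section 4. Section 5 treats global stabilization and closes with some remarks.

### 1.1. *Notation*

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\partial_j=\partial/\partial x_j$. Let

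$$\mathbf V=\{\mathbf v\in\mathbf H^1_0(\Omega):\nabla\cdot\mathbf v=0\},\qquad H^1_D(\Omega)=\{S\in H^1(\Omega):S=0\text{ on }\Gamma_D\},$$

and let $\mathbf H$ be the closure of $\mathbf V$ in $\mathbf L^2(\Omega)$. If $\Gamma_D=\emptyset$, we identify temperatures that differ by a constant, normalize temperature differences to have mean zero, and let $H^1_D(\Omega)$ consist of the functions of mean zero. The spaces $\mathbf V$ and $H^1_0(\Omega)$ carry the norm $\|\nabla\cdot\|$, and their duals are $\mathbf V'$ and $H^{-1}$.

Since $\Omega$ is simply connected [8, Chap. I],

$$\mathbf V=\{\nabla^\perp\psi=(-\partial_2\psi,\partial_1\psi):\psi\in H^2_0(\Omega)\}.\tag{1.6}$$

On $H^1_0(\Omega)$ and $H^1_D(\Omega)$ we have the Poincaré inequality and the Ladyzhenskaya inequality

$$\|S\|_{L^4}^2\le C\|S\|\,\|\nabla S\|.\tag{1.7}$$

We often use that $\nabla S=0$ a.e. on $\{S=0\}$ for $S\in H^1(\Omega)$. Constants denoted by $C$ never depend on $N$.

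## 2. A WEAK FORMULATION AND THE PERTURBATION EQUATIONS

### 2.1. *The Stationary Equations*

Define

$$c_0(\mathbf u,\mathbf w,\mathbf v)=\int_\Omega(\mathbf u\cdot\nabla)\mathbf w\cdot\mathbf v\,d\mathbf x,\qquad c_1(\mathbf u,T,S)=\int_\Omega(\mathbf u\cdot\nabla T)S\,d\mathbf x.$$

For $\mathbf u\in\mathbf V$ both forms are antisymmetric in their last two arguments. Let $\mathbf f\in\mathbf L^2(\Omega)$, $Q\in L^2(\Omega)$, and $g\in L^2(\Gamma_N)$, and let $h$ be the trace of a function in $H^1(\Omega)$. A *stationary solution* is a pair $(\mathbf u,T)\in\mathbf V\times H^1(\Omega)$ with $T=h$ on $\Gamma_D$ such that

$$\nu(\nabla\mathbf u,\nabla\mathbf v)+c_0(\mathbf u,\mathbf u,\mathbf v)=\alpha(T,v_2)+(\mathbf f,\mathbf v),\tag{2.1}$$

$$\kappa(\nabla T,\nabla S)+c_1(\mathbf u,T,S)=(Q,S)+\kappa\int_{\Gamma_N}gS\,ds\tag{2.2}$$

for all $\mathbf v\in\mathbf V$ and all $S\in H^1(\Omega)$ vanishing on $\Gamma_D$. The following proposition shows how large the class of stationary velocities is.

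PROPOSITION 2.1. *Let $\mathbf f\in\mathbf C^\infty(\bar\Omega)$.*

(a) *Every $\mathbf u\in\mathbf V\cap\mathbf C^\infty(\bar\Omega)$ is the velocity of a stationary solution for some $Q,g,h$. The temperature can be chosen independent of $\kappa$.*

(b) *If $h$ is prescribed and is the trace of a function in $H^2(\Omega)$, then the velocities obtained by varying $Q$ and $g$ are dense in $\mathbf V$.*

*Proof.* (a) Extend $\mathbf F=-\nu\Delta\mathbf u+(\mathbf u\cdot\nabla)\mathbf u-\mathbf f$ to a smooth field with compact support in $\mathbb R^2$. Put

$$p=-\int_{-\infty}^{x_1}F_1(s,x_2)\,ds,\qquad T=\alpha^{-1}(F_2+\partial_2p).$$

Then (1.1) holds, and (1.3)–(1.4) define $Q,g,h$.

(b) Let $\mathbf u^0$ be smooth, solenoidal, and compactly supported in $\Omega$, and let $T^0$ be given by (a). Write (2.1) as $\mathcal G(\mathbf u,T)=0$, where $\mathcal G:\mathbf V\times L^2(\Omega)\to\mathbf V'$ is smooth. The derivative $\mathcal G_{\mathbf u}(\mathbf u^0,T^0)$ is a Fredholm operator.

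The set $\{S\mathbf e_2:S\in C_c^\infty(\Omega)\}$ is dense in $\mathbf V'$. Indeed, a field $\nabla^\perp\psi\in\mathbf V$ annihilating it has $\partial_1\psi=0$, and so $\psi=0$. Hence there is a finite-dimensional space $\mathcal S\subset C_c^\infty(\Omega)$ such that the derivative of $\mathcal G$ maps $\mathbf V\times\mathcal S$ onto $\mathbf V'$.

Choose $T^k\in H^2(\Omega)$ with $T^k=h$ on $\Gamma_D$ and $T^k\to T^0$ in $L^2(\Omega)$. For large $k$, the implicit function theorem gives $\mathbf u^k\to\mathbf u^0$ in $\mathbf V$ and $S^k\in\mathcal S$ with $\mathcal G(\mathbf u^k,T^k+S^k)=0$. Now define $Q$ and $g$ by (1.3)–(1.4). Since the fields $\mathbf u^0$ are dense in $\mathbf V$, this proves (b). ∎

### 2.2. *The Perturbation Equations*

From now on $(\hat{\mathbf u},\hat T)$ is a fixed stationary solution, and

$$R=1+\|\nabla\hat{\mathbf u}\|+\|\nabla\hat T\|.$$

The evolution problem is obtained by adding $\mathbf u_t$ to the left side of (1.1) and $T_t$ to the left side of (1.3). For a bounded Lipschitz function $N(t)\ge0$ we use the controls

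$$Q+N(t)\hat u_2+N'(t)x_2,\qquad g+N(t)n_2,\qquad h+N(t)x_2.\tag{2.3}$$

These reduce to (1.5) when $N$ is constant. The pair $(\hat{\mathbf u},\hat T+N(t)x_2)$ is a solution. For any other solution $(\mathbf u,T)$, the differences $\mathbf v=\mathbf u-\hat{\mathbf u}$ and $\theta=T-\hat T-N(t)x_2$ satisfy

$$\mathbf v_t-\nu\Delta\mathbf v+(\mathbf u\cdot\nabla)\mathbf v+(\mathbf v\cdot\nabla)\hat{\mathbf u}+\nabla q=\alpha\theta\mathbf e_2,\tag{2.4}$$

$$\theta_t-\kappa\Delta\theta+\mathbf u\cdot\nabla\theta+\mathbf v\cdot\nabla\hat T+Nv_2=0,\tag{2.5}$$

with homogeneous boundary conditions. If $\Gamma_D=\emptyset$, the mean of $\theta$ is conserved, so our normalization is consistent.

By the standard two-dimensional theory [7, 20], each initial value in $\mathbf H\times L^2(\Omega)$ gives a unique weak solution

$$(\mathbf v,\theta)\in C([0,\infty);\mathbf H\times L^2(\Omega))\cap L^2_{\rm loc}([0,\infty);\mathbf V\times H^1_D(\Omega)).$$

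Its time derivative is locally square integrable in the dual space, and the energy identities hold.

When $N$ is a positive constant, we set

$$\Lambda=\sqrt{\alpha N},\qquad b=\frac{\alpha\theta}{\Lambda},\qquad E=\|\mathbf v\|^2+\|b\|^2=\|\mathbf v\|^2+\frac\alpha N\|\theta\|^2,\tag{2.6}$$

and $D=\nu\|\nabla\mathbf v\|^2+\kappa\|\nabla b\|^2$. Testing the equations for $\mathbf v$ and $b$ with $\mathbf v$ and $b$ gives

$$\tfrac12E'+D=-c_0(\mathbf v,\hat{\mathbf u},\mathbf v)-\frac\alpha\Lambda c_1(\mathbf v,\hat T,b).\tag{2.7}$$

We can instead test the equation for $\mathbf u$ with $\mathbf u$. Since $(x_2,u_2)=0$, this gives

$$\begin{aligned}\tfrac12\big(\|\mathbf u\|^2+\|b\|^2\big)'&+\nu\|\nabla\mathbf u\|^2+\kappa\|\nabla b\|^2\\&=\Lambda(b,\hat u_2)+(\alpha\hat T\mathbf e_2+\mathbf f,\mathbf u)-\frac\alpha\Lambda c_1(\mathbf u-\hat{\mathbf u},\hat T,b).\end{aligned}\tag{2.8}$$

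LEMMA 2.2. *There are positive constants $N_1,a,C_*$ such that, for every constant $N\ge N_1$, every solution satisfies*

$$E(t)\le4e^{-at}E(0)+C_*N.\tag{2.9}$$

*Moreover, stationary solutions satisfy $\|\nabla\mathbf u\|+\|\nabla b\|\le C\Lambda$.*

*Proof.* The right side of (2.8) is at most

$$C\Lambda\|\nabla b\|+C\|\nabla\mathbf u\|+C\Lambda^{-1}(1+\|\nabla\mathbf u\|)\|\nabla b\|.$$

For large $N$ this is at most $\frac12(\nu\|\nabla\mathbf u\|^2+\kappa\|\nabla b\|^2)+CN$, which gives the stationary bound. With $\tilde E=\|\mathbf u\|^2+\|b\|^2$, the Poincaré and Gronwall inequalities give $\tilde E(t)\le e^{-at}\tilde E(0)+CN$. Finally, each of $E$ and $\tilde E$ is at most twice the other plus $2\|\hat{\mathbf u}\|^2$. ∎

## 3. THE STABILITY OF THE STRATIFIED STATE

### 3.1. *An Estimate for Internal Waves*

For large $\Lambda$ the dominant part of (2.4)–(2.5) is the internal wave system

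$$\mathbf v_t+\nabla q=\Lambda b\mathbf e_2,\qquad b_t=-\Lambda v_2.$$

The next lemma shows quantitatively that none of its modes with nonzero velocity satisfies the no-slip condition. The case $\lambda=r=0$ is the observation (4.42)–(4.45) of [13]. In this lemma functions are complex-valued.

LEMMA 3.1. *For $\lambda\in\mathbb R$, $\mathbf v\in\mathbf V$, and $b\in L^2(\Omega)$, let*

$$r=\|i\lambda\mathbf v-b\mathbf e_2\|_{\mathbf V'}+\|i\lambda b+v_2\|_{H^{-1}}.$$

*Then, with $C$ depending only on $\Omega$,*

$$\|\mathbf v\|\le Cr^{1/8}\|\nabla\mathbf v\|^{7/8},\qquad\|b\mathbf e_2\|_{\mathbf V'}\le C(\|\mathbf v\|+r).\tag{3.1}$$

*Proof.* We eliminate $b$ by means of the identity

$$i\lambda(i\lambda\mathbf v-b\mathbf e_2)+(i\lambda b+v_2)\mathbf e_2=v_2\mathbf e_2-\lambda^2\mathbf v.$$

Dividing by $1+\lambda^2$ shows that $\|(a_1v_1,a_2v_2)\|_{\mathbf V'}\le r$, where

$$a_1=\frac{-\lambda^2}{1+\lambda^2},\qquad a_2=\frac{1-\lambda^2}{1+\lambda^2}.$$

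We have $|a_j|\le1$ and $a_2-2a_1=1$. Thus $\max_j|a_j|\ge\frac13$.

Write $\mathbf v=\nabla^\perp\psi$ with $\psi\in H^2_0(\Omega)$. The curl of $(a_1v_1,a_2v_2)$ is $P=a_2\partial_1^2\psi+a_1\partial_2^2\psi$. Therefore

$$\|P\|\le C\|\nabla\mathbf v\|,\qquad|(P,\eta)|\le r\|\nabla^2\eta\|\quad\forall\eta\in H^2_0(\Omega).$$

Given $\eta\in H^1_0(\Omega)$ and $\delta>0$, cut $\eta$ off at distance of order $\delta$ from the boundary and mollify at scale $\delta$. By Hardy's inequality, the resulting $\eta_\delta\in H^2_0(\Omega)$ satisfies

$$\|\eta-\eta_\delta\|\le C\delta\|\nabla\eta\|,\qquad\|\nabla^2\eta_\delta\|\le C\delta^{-1}\|\nabla\eta\|.$$

Optimizing over $\delta$, we obtain $\|P\|_{H^{-1}}\le Cr^{1/2}\|\nabla\mathbf v\|^{1/2}$.

Because of the no-slip condition, both $\psi$ and $x_1\partial_1\psi$ belong to $H^1_0(\Omega)$, with norms at most $C\|\nabla\mathbf v\|$. Integration by parts gives

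$$(P,\psi)=-a_2\|\partial_1\psi\|^2-a_1\|\partial_2\psi\|^2,$$

$$2\operatorname{Re}(P,x_1\partial_1\psi)=-a_2\|\partial_1\psi\|^2+a_1\|\partial_2\psi\|^2.$$

Adding and subtracting these identities, we find

$$|a_2|\,\|\partial_1\psi\|^2+|a_1|\,\|\partial_2\psi\|^2\le Cr^{1/2}\|\nabla\mathbf v\|^{3/2}.$$

The Poincaré inequality holds for $\psi$ in each coordinate direction separately, so $\|\psi\|^2\le Cr^{1/2}\|\nabla\mathbf v\|^{3/2}$. Since $\|\mathbf v\|^2=-(\Delta\psi,\psi)\le C\|\psi\|\,\|\nabla\mathbf v\|$, the first inequality in (3.1) follows.

For the second inequality, use the first term in $r$ when $|\lambda|\le1$, and the second term when $|\lambda|\ge1$. ∎

Put $Z(\mathbf v,b)=\|\mathbf v\|^2+\|b\mathbf e_2\|_{\mathbf V'}^2$. By (3.1) and Young's inequality,

$$Z(\mathbf v,b)\le\varepsilon^2\|\nabla\mathbf v\|^2+C\varepsilon^{-14}r^2\qquad(0<\varepsilon\le1).\tag{3.2}$$

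### 3.2. *The Stability Theorem*

Define

$$\lambda_*=\inf\{\|\nabla S\|^2:S\in H^1_D(\Omega),\ \|S\|=1,\ \partial_1S=0\}\in(0,\infty].$$

In particular, $\lambda_*=\infty$ when $\Gamma_D=\partial\Omega$. In that case the following theorem allows any decay rate.

THEOREM 3.2. *Let $0<\mu<\kappa\lambda_*$. There is a constant $C_\mu$, depending only on $\mu,\Omega,\Gamma_D,\nu,\kappa,\alpha$, with the following property. If $N$ is constant and*

$$N\ge C_\mu R^{20},\qquad E(0)\le\frac{N}{C_\mu R^{16}},$$

*then*

$$E(t)\le2e^{-2\mu t}E(0)\qquad\forall t\ge0.\tag{3.3}$$

*Proof.* In this proof all constants have the dependence stated for $C_\mu$. Choose $\sigma\in(0,\frac12)$ with $\mu<(1-2\sigma)\kappa\lambda_*$. We claim that

$$\mu\|b\|^2\le(1-2\sigma)\kappa\|\nabla b\|^2+C\|b\mathbf e_2\|^2_{\mathbf V'}\qquad\forall b\in H^1_D(\Omega).\tag{3.4}$$

Otherwise, compactness gives $b\in H^1_D(\Omega)$ with $\|b\|=1$, $(1-2\sigma)\kappa\|\nabla b\|^2\le\mu$, and $b\mathbf e_2=0$ in $\mathbf V'$. By (1.6) the last condition means $\partial_1b=0$, which contradicts the choice of $\sigma$.

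By (1.7),

$$|c_0(\mathbf v,\hat{\mathbf u},\mathbf v)|\le(1-2\sigma)\nu\|\nabla\mathbf v\|^2+CR^2\|\mathbf v\|^2.$$

The last term in (2.7) is at most $CR\Lambda^{-1}D$, and hence at most $\sigma D$ if $C_\mu$ is large. Together with (3.4), these bounds give

$$\tfrac12\big(e^{2\mu t}E\big)'+\sigma e^{2\mu t}D\le Ke^{2\mu t}Z(\mathbf v,b),\qquad K=C_1R^2\ge1.$$

Introduce

$$M(t)=\max_{0\le s\le t}e^{2\mu s}E(s),\qquad I(t)=\int_0^te^{2\mu s}D\,ds,\qquad J(t)=\int_0^te^{2\mu s}Z(\mathbf v,b)\,ds.$$

Then

$$e^{2\mu t}E(t)+2\sigma I(t)\le E(0)+2KJ(t).\tag{3.5}$$

We now fix $t$ and estimate $J(t)$. Let $C_2$ be such that $Z\le C_2E$, and put $\delta=1/(8C_2K)$. Define

$$\chi(s)=e^{\mu s}\min\{1,\,s/\delta,\,(t-s)/\delta\}\quad\text{for }0\le s\le t,$$

and $\chi=0$ elsewhere. On $[0,t]$ we have $\chi=e^{\mu s}$ outside a set of length at most $2\delta$. Hence

$$2KJ(t)\le\tfrac12M(t)+2K\int_{\mathbb R}Z(\chi\mathbf v,\chi b)\,ds.\tag{3.6}$$

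Equations (2.4)–(2.5) can be written as

$$\mathbf v_t-\Lambda b\mathbf e_2=\mathbf F_1\ \text{ in }\mathbf V',\qquad b_t+\Lambda v_2=F_2\ \text{ in }H^{-1},$$

where

$$\mathbf F_1=\nu\Delta\mathbf v-(\mathbf u\cdot\nabla)\mathbf v-(\mathbf v\cdot\nabla)\hat{\mathbf u},\qquad F_2=\kappa\Delta b-\mathbf u\cdot\nabla b-\frac\alpha\Lambda\mathbf v\cdot\nabla\hat T.$$

Using the antisymmetry of $c_0$ and $c_1$, inequality (1.7), and $\Lambda\ge1$, we obtain

$$\|\mathbf F_1\|_{\mathbf V'}^2+\|F_2\|_{H^{-1}}^2\le C(R^2+E)D.\tag{3.7}$$

The pair $(\chi\mathbf v,\chi b)$ satisfies the same equations on all of $\mathbb R$, with right sides $\chi'\mathbf v+\chi\mathbf F_1$ and $\chi'b+\chi F_2$. Since $|\chi'|\le CR^2e^{\mu s}$, the squared norm of these right sides in $L^2(\mathbb R;\mathbf V'\times H^{-1})$ is at most $C(R^4+M(t))I(t)$.

Take the Fourier transform in time and divide the equations by $\Lambda$. At the frequency $\omega$, apply (3.2) with $\lambda=\omega/\Lambda$. Plancherel's theorem gives

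$$\int_{\mathbb R}Z(\chi\mathbf v,\chi b)\,ds\le\Big(\frac{\varepsilon^2}{\nu}+\frac{C\,(R^4+M(t))}{\varepsilon^{14}\Lambda^2}\Big)I(t).$$

With $\varepsilon^2=\min\{1,\sigma\nu/(2K)\}$, this yields

$$2K\int_{\mathbb R}Z(\chi\mathbf v,\chi b)\,ds\le\Big(\sigma+\frac{C_3R^{16}(R^4+M(t))}{N}\Big)I(t).\tag{3.8}$$

Assume that $N\ge2C_3R^{20}/\sigma$, and put $M_*=\sigma N/(2C_3R^{16})$. If $M(t)\le M_*$, then (3.5), (3.6), and (3.8) give

$$e^{2\mu t}E(t)\le E(0)+\tfrac12M(t).$$

Since $M$ is nondecreasing, the same inequality holds at all earlier times, and therefore $M(t)\le2E(0)$. For large $C_\mu$ we have $2E(0)<M_*$. By continuity, $M$ then never reaches $M_*$, and (3.3) follows. ∎

## 4. THE UNIQUENESS OF THE STATIONARY SOLUTION

By Theorem 3.2, any other stationary solution must have $E\ge cN$. Lemma 2.2 gives only $E\le CN$. In this section we exclude the range between these bounds, where inertia is as strong as the stratification.

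### 4.1. *A Decomposition of the Temperature*

We call $m\in H^1(\Omega)$ *monotone* if the following holds for every smooth domain $G$ with $\bar G\subset\Omega$: whenever the trace of $m$ on $\partial G$ lies in an interval $[k_1,k_2]$, we have $k_1\le m\le k_2$ a.e. in $G$.

Note that if $\tau,\varphi\in H^1(\Omega)$ and $\varphi\nabla(\tau-\varphi)=0$ a.e., then

$$\nabla\varphi=\mathbf 1_{\{\varphi\ne0\}}\nabla\tau,\qquad\nabla(\tau-\varphi)=\mathbf 1_{\{\varphi=0\}}\nabla\tau.\tag{4.1}$$

The first lemma removes from a temperature field the hot and cold spots bounded by closed isotherms.

LEMMA 4.1. *Every $\tau\in H^1(\Omega)$ can be written as $\tau=m+\varphi$, where $m$ is monotone, $\varphi\in H^1_0(\Omega)$, and $\varphi\nabla m=0$ a.e.*

*Proof.* Let

$$\mathcal K=\{\varphi\in H^1_0(\Omega):\varphi\nabla(\tau-\varphi)=0\text{ a.e.}\}.$$

This set contains $0$ and is bounded by (4.1). It is weakly sequentially closed, because weak convergence in $H^1_0(\Omega)$ implies strong convergence in $L^2(\Omega)$. On $\mathcal K$ we have $\|\nabla\varphi\|^2=(\nabla\varphi,\nabla\tau)$, which is weakly continuous. Hence some $\varphi\in\mathcal K$ maximizes $\|\nabla\varphi\|$. Put $m=\tau-\varphi$.

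Suppose that $m\le k$ on $\partial G$, and let $\zeta=\mathbf 1_G(m-k)^+\in H^1_0(\Omega)$. Then $\nabla\zeta=\mathbf 1_{\{\zeta\neq0\}}\nabla m$, and so

$$(\varphi+\zeta)\nabla(m-\zeta)=(\varphi+\zeta)\mathbf 1_{\{\zeta=0\}}\nabla m=0.$$

Thus $\varphi+\zeta\in\mathcal K$. By (4.1) we have $\nabla\varphi\cdot\nabla\zeta=0$ a.e., so

$$\|\nabla(\varphi+\zeta)\|^2=\|\nabla\varphi\|^2+\|\nabla\zeta\|^2.$$

Maximality forces $\zeta=0$. Lower bounds are treated in the same way, with $\zeta=-\mathbf 1_G(k-m)^+$. ∎

LEMMA 4.2. *Let $m_k$ be monotone and let $m_k\rightharpoonup m$ in $H^1(\Omega)$. If $\mathbf w\in\mathbf V$ and $\mathbf w\cdot\nabla m=0$ a.e., then $\nabla m=0$ a.e. on $\{\mathbf w\ne\mathbf 0\}$.*

*Proof.* Write $\mathbf w=\nabla^\perp\psi$ with $\psi\in H^2_0(\Omega)\subset C(\bar\Omega)$. Since $\mathbf w=\mathbf 0$ a.e. on $\{\psi=0\}$, it suffices to show that $m$ is constant on every closed disc $B\subset\Omega$ on which $\psi$ does not vanish. We may assume that $\psi>\delta>0$ on $B$.

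Choose $\psi_j\in C_c^\infty(\Omega)$ converging to $\psi$ in $H^2(\Omega)$, and hence uniformly. Fix $j$ so large that $\psi_j>\delta$ on $B$. By Sard's theorem, almost every $t\in(0,\delta)$ is a regular value of $\psi_j$. For such $t$, the set $\{\psi_j=t\}$ is a finite union of disjoint smooth Jordan curves, and it separates $B$ from infinity. One of these curves, $\gamma_t$, therefore encloses $B$. Its interior lies in $\Omega$, because $\Omega$ is simply connected.

Apply Fubini's theorem in collars of the regular level sets. For almost every $t$, the traces of $m$ and of all $m_k$ on $\{\psi_j=t\}$ are $H^1$ functions of arc length, whose derivatives are the tangential components of the gradients. The coarea formula and Fatou's lemma give

$$\int_0^\delta\liminf_{k\to\infty}\int_{\{\psi_j=t\}}|\nabla m_k|^2\,ds\,dt\le\|\nabla\psi_j\|_{L^\infty}\sup_k\|\nabla m_k\|^2<\infty.$$

The traces of $m_k$ converge to that of $m$ in $L^2(\gamma_t)$, by compactness of the trace operator. Thus, for almost every $t$, a subsequence of them is bounded in $H^1(\gamma_t)$ and converges uniformly. The monotonicity of $m_k$ now yields

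$$\operatorname*{ess\,osc}_Bm\le\operatorname*{osc}_{\gamma_t}m\le\int_{\{\psi_j=t\}}|\partial_sm|\,ds.$$

Integrating over $t$ and using the coarea formula again, we obtain

$$\delta\operatorname*{ess\,osc}_Bm\le\int_\Omega|\nabla^\perp\psi_j\cdot\nabla m|\,d\mathbf x.$$

As $j\to\infty$, the right side tends to $\int_\Omega|\mathbf w\cdot\nabla m|\,d\mathbf x=0$. ∎

The next lemma says that an inviscid fluid is in hydrostatic balance almost everywhere on the set where it is at rest. That set need not be open.

LEMMA 4.3. *Let $\mathbf w\in\mathbf V$ and $\rho\in H^1(\Omega)$ satisfy $c_0(\mathbf w,\mathbf w,\mathbf v)=(\rho,v_2)$ for all $\mathbf v\in\mathbf V$. Then $\partial_1\rho=0$ a.e. on $\{\mathbf w=\mathbf 0\}$.*

*Proof.* Taking $\mathbf v=\nabla^\perp\eta$ and integrating by parts, we have

$$|(\partial_1\rho,\eta)|\le\int_\Omega|\mathbf w|^2|\nabla^2\eta|\,d\mathbf x\qquad\forall\eta\in C_c^\infty(\Omega).\tag{4.2}$$

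Almost every point $\mathbf x_0$ of $\{\mathbf w=\mathbf 0\}$ is a density point of this set, a Lebesgue point of $\partial_1\rho$, and a Lebesgue point of $|\nabla\mathbf w|^2$ with value zero. Let $B_\ell$ be the disc of radius $\ell$ about such a point. For small $\ell$, the field $\mathbf w$ vanishes on at least half of $B_\ell$. The Poincaré inequality then gives

$$\int_{B_\ell}|\mathbf w|^2\,d\mathbf x\le C\ell^2\int_{B_\ell}|\nabla\mathbf w|^2\,d\mathbf x=o(\ell^4).$$

In (4.2) take $\eta=\ell^{-2}\eta_0((\mathbf x-\mathbf x_0)/\ell)$, where $\eta_0$ is smooth, is supported in the unit disc, and has integral one. Letting $\ell\to0$ gives $\partial_1\rho(\mathbf x_0)=0$. ∎

### 4.2. *The Uniqueness Theorem*

THEOREM 4.4. *Let $(\hat{\mathbf u},\hat T)$ be any stationary solution with data $(\mathbf f,Q,g,h)$. There is $N_0$ such that, for every $N\ge N_0$, the pair $(\hat{\mathbf u},\hat T+Nx_2)$ is the only stationary solution with data $(\mathbf f,Q_N,g_N,h_N)$.*

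*Proof.* Suppose that there are other solutions $(\mathbf u_k,T_k)$ for a sequence $N_k\to\infty$. With $\Lambda_k,\mathbf v_k,b_k$ as in Section 2.2, put

$$\mathbf w_k=\frac{\mathbf u_k}{\Lambda_k},\qquad\beta_k=\frac{b_k}{\Lambda_k},\qquad\tau_k=\frac{T_k}{N_k}=x_2+\beta_k+\frac{\hat T}{N_k}.$$

By Lemma 2.2 these sequences are bounded in $H^1$. Dividing (2.8) by $\Lambda_k^2$ gives

$$\nu\|\nabla\mathbf w_k\|^2+\kappa\|\nabla\beta_k\|^2=(\beta_k,\hat u_2)+o(1).$$

Since $(x_2,\hat u_2)=0$, this can be written as

$$\nu\|\nabla\mathbf w_k\|^2+\kappa\|\nabla\tau_k-\mathbf e_2\|^2=(\tau_k,\hat u_2)+o(1).\tag{4.3}$$

Decompose $\tau_k=m_k+\varphi_k$ by Lemma 4.1. Both parts are bounded in $H^1(\Omega)$, by (4.1). We use $\varphi_k$ as a test function in the heat equation. The convective term, which is a priori of order $\Lambda_k$, vanishes exactly:

$$c_1(\mathbf u_k,\tau_k,\varphi_k)=c_1(\mathbf u_k,\varphi_k,\varphi_k)+\int_\Omega\mathbf u_k\cdot\varphi_k\nabla m_k\,d\mathbf x=0.$$

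Also $(\nabla\tau_k,\nabla\varphi_k)=\|\nabla\varphi_k\|^2$. Hence (2.2), with the source $Q+N_k\hat u_2$ and divided by $N_k$, gives

$$\kappa\|\nabla\varphi_k\|^2=(\varphi_k,\hat u_2)+o(1).\tag{4.4}$$

The field $\nabla\varphi_k$ is orthogonal in $\mathbf L^2(\Omega)$ to both $\nabla m_k$ and $\mathbf e_2$. Subtracting (4.4) from (4.3) therefore leaves

$$\nu\|\nabla\mathbf w_k\|^2+\kappa\|\nabla m_k-\mathbf e_2\|^2=(m_k,\hat u_2)+o(1).\tag{4.5}$$

We show that the right side of (4.5) tends to zero along a subsequence. Choose the subsequence so that

$$(\mathbf w_k,\tau_k,m_k,\varphi_k)\to(\mathbf w,\rho,m,\varphi)\quad\text{weakly in }H^1\text{ and strongly in }L^4.$$

Divide (2.1) by $\Lambda_k^2=\alpha N_k$. Divide (2.2), with $S\in C_c^\infty(\Omega)$, by $N_k\Lambda_k$. In the limit we obtain the stationary inviscid system

$$c_0(\mathbf w,\mathbf w,\mathbf v)=(\rho,v_2)\quad\forall\mathbf v\in\mathbf V,\qquad\mathbf w\cdot\nabla\rho=0\quad\text{a.e.}\tag{4.6}$$

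The relation $\varphi_k\nabla m_k=0$ also passes to the limit. Since $\rho=m+\varphi$, it follows from (4.1) that

$$\nabla m=\mathbf 1_{\{\varphi=0\}}\nabla\rho.\tag{4.7}$$

By (4.6) and (4.7) we have $\mathbf w\cdot\nabla m=0$. Lemma 4.2 then gives $\nabla m=0$ a.e. on $\{\mathbf w\ne\mathbf 0\}$. Lemma 4.3 and (4.7) give $\partial_1m=0$ a.e. on $\{\mathbf w=\mathbf 0\}$. Thus $\partial_1m=0$ a.e. in $\Omega$. Writing $\hat{\mathbf u}=\nabla^\perp\hat\psi$ with $\hat\psi\in H^2_0(\Omega)$, we conclude that

$$\lim_{k\to\infty}(m_k,\hat u_2)=(m,\partial_1\hat\psi)=-(\partial_1m,\hat\psi)=0.$$

It follows from (4.5) that $\|\nabla\mathbf w_k\|\to0$, that is, $\|\nabla\mathbf v_k\|=o(\Lambda_k)$. For a stationary solution, (2.7) gives

$$\kappa\|\nabla b_k\|^2\le C\|\nabla\mathbf v_k\|^2+C\Lambda_k^{-1}\|\nabla\mathbf v_k\|\,\|\nabla b_k\|,$$

so $\|\nabla b_k\|=o(\Lambda_k)$ as well. Hence $E=o(N_k)$, and Theorem 3.2 applies for large $k$. Since $E$ does not depend on time, (3.3) forces $E=0$. This contradicts the choice of $(\mathbf u_k,T_k)$. ∎

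## 5. GLOBAL STABILIZATION WITHOUT FEEDBACK

### 5.1. *Periodic and Stationary Heating*

The absorbing ball of Lemma 2.2 for a moderate stratification lies inside the basin of Theorem 3.2 for a much stronger one. Alternating between the two gives a global result.

THEOREM 5.1. *Let $(\hat{\mathbf u},\hat T)$ be any stationary solution, and let $\eta>0$. There is a positive, continuous, piecewise linear, periodic function $N(t)$, equal to a single constant outside a fraction at most $\eta$ of each period, with the following property. For some $C,c>0$, every solution of the evolution problem with the controls* (2.3) *satisfies*

$$\|\mathbf v(t)\|^2+\|\theta(t)\|^2\le Ce^{-ct}\big(\|\mathbf v(0)\|^2+\|\theta(0)\|^2\big)\qquad\forall t\ge0,$$

*where $\mathbf v=\mathbf u-\hat{\mathbf u}$ and $\theta=T-\hat T-N(t)x_2$.*

*Proof.* Let $N_1,a,C_*$ be as in Lemma 2.2, and put

$$Y=\|\mathbf v\|^2+\frac{\alpha}{N_1}\|\theta\|^2.$$

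Test (2.4) with $\mathbf v$ and (2.5) with $(\alpha/N_1)\theta$. By (1.7) and Young's inequality,

$$Y'\le C_4(1+N(t))Y,\tag{5.1}$$

where $C_4$ does not depend on the function $N$ or on the solution.

Fix $\mu\in(0,\kappa\lambda_*)$. Choose $N_2\ge\max\{N_1,C_\mu R^{20}\}$ so large that

$$4C_*N_1\le\frac{N_2}{C_\mu R^{16}},$$

and put $L=N_2/N_1$. The energy $E$ corresponding to $N_2$ satisfies $E\le Y\le LE$.

One period consists of four consecutive intervals: an interval of length $t_1$ on which $N=N_1$, a linear rise to $N_2$, an interval of length $t_2$ on which $N=N_2$, and a linear return to $N_1$. The rise and the return each have length $\ln2/(C_4(1+N_2))$. By (5.1), each of them at most doubles $Y$.

By (2.9) and (5.1), the first interval takes a value $y$ of $Y$ to at most

$$\min\{4e^{-at_1}y+C_*N_1,\ Ay\},\qquad A=e^{C_4(1+N_1)t_1}.$$

By (2.9), the third interval takes $y$ to at most $4Ly+L^2C_*N_1$. If $y\le4C_*N_1$, then by Theorem 3.2 it takes $y$ to at most $2Le^{-2\mu t_2}y$.

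Let $Y_0$ and $Y_1$ be the values of $Y$ at the beginning and at the end of a period. Suppose first that $4e^{-at_1}Y_0>C_*N_1$. Then $Y\le16e^{-at_1}Y_0$ after the rise, and so

$$Y_1\le2(64L+4L^2)e^{-at_1}Y_0\le136L^2e^{-at_1}Y_0.$$

Suppose next that $4e^{-at_1}Y_0\le C_*N_1$. Then $Y\le\min\{4C_*N_1,2AY_0\}$ after the rise, and so

$$Y_1\le8LAe^{-2\mu t_2}Y_0.$$

Choose first $t_1$ and then $t_2$ so large that $Y_1\le\frac12Y_0$ in both cases. We may increase $t_2$ further, until the third interval fills at least the fraction $1-\eta$ of the period. Within a period, (5.1) bounds the growth of $Y$ by a fixed factor. This proves the theorem. ∎

At small Prandtl number the modulation is unnecessary, whatever the Reynolds number.

PROPOSITION 5.2. *Let $\nu$ be fixed, and let $\mathbf f$, $\hat{\mathbf u}$, and $\hat T$ be as in Proposition* 2.1(a). *There is $\kappa_0$ such that, for each $\kappa\ge\kappa_0$ and all sufficiently large constant $N$, every solution converges exponentially in $L^2$ to $(\hat{\mathbf u},\hat T+Nx_2)$.*

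*Proof.* Let $\kappa\ge1$. Fix $\mu\in(0,\lambda_*/2)$ and take $\sigma=\frac14$ in the proof of Theorem 3.2. All constants there can then be chosen independent of $\kappa$, except that the term $\kappa\Delta b$ contributes $C\kappa D$ to (3.7). Accordingly, $R^4+M$ is replaced by $R^4+\kappa+M$ in (3.8). Thus there is $\vartheta>0$, independent of $\kappa$, such that (3.3) holds whenever $E(0)\le\vartheta N$ and $N$ is large in terms of $\kappa$.

In the proof of Lemma 2.2 we have

$$\Lambda(b,\hat u_2)\le\frac\kappa4\|\nabla b\|^2+\frac{CN}{\kappa}.$$

Hence $\limsup_{t\to\infty}E(t)\le C_5(1+N/\kappa)$, with $C_5$ independent of $\kappa$ and $N$. If $\kappa\ge\max\{1,2C_5/\vartheta\}$ and $N$ is large, this bound is less than $\vartheta N$. Every solution therefore enters the set where (3.3) applies. ∎

### 5.2. *Some Remarks*

*Remark 5.3.* Theorems 3.2, 4.4, and 5.1 apply to any optimal solution of the problems in [13] when $\Omega$ is simply connected. The modified controls produce exactly the optimal velocity, and hence the same vorticity. They are no longer optimal for the penalized functional, since their cost grows like $N^2$.

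*Remark 5.4.* The change of $h$ in (1.5) cannot be omitted in general. Take $\Gamma_D=\partial\Omega$, $\mathbf f=\mathbf 0$, and $h=-Ax_2$. If $\mathbf u=\mathbf 0$, then $\partial_1T=0$, so $T=-Ax_2$ and $Q=0$. After the temperature is rescaled, the linearization at this state is self-adjoint, with quadratic form

$$\nu\|\nabla\mathbf v\|^2+\kappa\|\nabla b\|^2-2\sqrt{\alpha A}\,(b,v_2).$$

This is negative for $b=v_2\ne0$ and large $A$. With this $h$, therefore, no stationary heat source makes the state of rest linearly stable.

*Remark 5.5.* Lemma 3.1 uses both the dimension and the no-slip condition. It fails in three dimensions, where there are horizontal solenoidal fields with compact support. It also fails in a rectangle with free-slip walls, which carries standing internal waves.

*Remark 5.6.* The exponents in Theorem 3.2 are not claimed to be sharp, and the proof of Theorem 4.4 gives no value for $N_0$. For general $\kappa$ and large constant $N$, we have excluded all other stationary solutions, but not time-dependent motions whose energy $E$ stays of order $N$. Whether such motions exist remains open.

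## REFERENCES

1. F. Abergel and E. Casas, Some optimal control problems of multistate equations appearing in fluid mechanics, *RAIRO Modél. Math. Anal. Numér.* **27** (1993), 223–247.
2. G. Alekseev and D. Tereshko, Stability of optimal controls for the stationary Boussinesq equations, *Int. J. Differ. Equ.* (2011), Article ID 535736.
3. G. K. Batchelor, On steady laminar flow with closed streamlines at large Reynolds number, *J. Fluid Mech.* **1** (1956), 177–190.
4. N. Burq and M. Zworski, Geometric control in the presence of a black box, *J. Amer. Math. Soc.* **17** (2004), 443–471.
5. P. Constantin, A. Kiselev, L. Ryzhik, and A. Zlatoš, Diffusion and mixing in fluid flow, *Ann. of Math.* **168** (2008), 643–674.
6. J. Cyranka, P. B. Mucha, E. S. Titi, and P. Zgliczyński, Stabilizing the long-time behavior of the Navier–Stokes equations and damped Euler systems by fast oscillating forces, arXiv:1601.04612.
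7. C. Foias, O. Manley, and R. Temam, Attractors for the Bénard problem: existence and physical bounds on their fractal dimension, *Nonlinear Anal.* **11** (1987), 939–967.
8. V. Girault and P.-A. Raviart, "Finite Element Methods for Navier–Stokes Equations," Springer-Verlag, Berlin, 1986.
9. W. Huang, Z. Luo, Y. Sun, and X. Xu, Stability threshold for 3D Boussinesq equations with rotation near the Couette flow and stratified temperature, arXiv:2602.10591.
10. D. D. Joseph, "Stability of Fluid Motions I, II," Springer-Verlag, Berlin, 1976.
11. M. V. Korobkov, K. Pileckas, and R. Russo, Solution of Leray's problem for stationary Navier–Stokes equations in plane and axially symmetric spatial domains, *Ann. of Math.* **181** (2015), 769–807.
12. I. Lasiecka, B. Priyasad, and R. Triggiani, Uniform stabilization of Boussinesq systems in critical $\mathbf L^q$-based Sobolev and Besov spaces by finite dimensional interior localized feedback controls, arXiv:2202.03435.
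13. H.-C. Lee and O. Yu. Imanuvilov, Analysis of optimal control problems for the 2-D stationary Boussinesq equations, *J. Math. Anal. Appl.* **242** (2000), 191–211.
14. J. J. Manfredi, Weakly monotone functions, *J. Geom. Anal.* **4** (1994), 393–402.
15. J. W. Miles, On the stability of heterogeneous shear flows, *J. Fluid Mech.* **10** (1961), 496–508.
16. V. Nersesyan and M. Rissel, Global controllability of Boussinesq flows by using only a temperature control, arXiv:2404.09903.
17. P. H. Rabinowitz, Existence and nonuniqueness of rectangular solutions of the Bénard problem, *Arch. Rational Mech. Anal.* **29** (1968), 32–57.
18. M. Ramaswamy, J.-P. Raymond, and A. Roy, Boundary feedback stabilization of the Boussinesq system with mixed boundary conditions, *J. Differential Equations* **266** (2019), 4268–4304.
19. M. Rissel, Global controllability of Boussinesq channel flows only through the temperature, arXiv:2411.02200.
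20. R. Temam, "Navier–Stokes Equations," North-Holland, Amsterdam, 1979.
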